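\documentclass[aps,onecolumn,a4paper]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\newcommand{\one}{\mathbf 1}
\newcommand{\trel}{t_{\rm rel}}
\allowdisplaybreaks

\begin{document}

\title{Cooperation under a death-birth process with arbitrary individual focal weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the generalized death-birth process, an updating player counts its own fitness with a focal weight. Under weak selection, the threshold of cooperation success is known in closed form on joint transitive graphs when all players are identical. Here, every player has its own focal weight and its own update rate, with no bound on how unequal they are. The dispersal graph is transitive, and the interaction graph is arbitrary. We prove that the closed form persists in terms of population averages, with errors bounded independently of the weights and rates. The errors vanish as the population size $N$ grows on periodic square lattices, and on all unweighted transitive graphs of bounded degree and diameter at most $\sqrt{N/\log N}$, which include the lattices of higher dimension. In these populations, if the two graphs coincide and are unweighted with degree $k$, the threshold is $k(1+\bar w)/(1-\bar w)+o(1)$ whenever the mean weight $\bar w$ stays away from one. Moreover, no choice of weights and rates brings a positive threshold below $k$ by more than $N^{-1/2}$ times a power of $\log N$. A geometric restriction is necessary: on a ring, two stubborn players can triple the threshold or, for another interaction graph, lower it.
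\end{abstract}

\maketitle

\section{INTRODUCTION}

A fixed network of contacts can protect cooperators from exploitation. For death-birth updating and weak selection, this effect is summarized by the rule $b/c>k$, which compares the benefit-to-cost ratio of a donation with the number of neighbors \cite{ohtsuki}. Exact versions hold on finite transitive graphs \cite{taylor,allennowak}. On a general graph, the threshold is expressed through the meeting times of random walks, which solve a system of about $N^2/2$ linear equations \cite{allen,mcavoy}.

The classic rule disregards the fitness of the player who updates. Wang and Szolnoki \cite{ws} included it with a focal weight $w$ and found, for joint transitive interaction and dispersal graphs,
\begin{equation}\label{old}
\left(\frac bc\right)^*=\frac{(1+w)N-2}{(1-w)Np^{(1,1)}-2}.
\end{equation}
Here $p^{(1,1)}$ is the probability of returning after one step on each graph. Hence a common focal weight hinders cooperation. Related conclusions were reached for public goods games \cite{inertia} and for imitation with incomplete information \cite{wzml}, and the competing effect of self-interaction was examined in Ref.~\cite{conflict}.

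Players need not be equally reluctant to change, and two studies of this diversity are closest to ours. Meng {\it et al.} \cite{meng} gave each player its own update rate. They expressed the threshold through meeting times, and argued by a mean-field approximation that it stays near $k$ on large homogeneous networks. Their numerical optimization nevertheless found that equal rates are not optimal on a finite lattice. X.~Wang \cite{xwang} gave each player its own weight. In that work, suitable weights promote cooperation on heterogeneous networks, while the assignments tested on a regular network made no difference. These approximations and numerical tests leave open what a carefully designed assignment can achieve on a large lattice. The difficulty is that unequal players destroy the symmetry behind Eq.~\eqref{old}, and a few very slow players can dominate all meeting times.

In this work, we prove a version of Eq.~\eqref{old} for all assignments of weights and rates at once (Theorem~\ref{main}). It assumes weak selection and a transitive dispersal graph, and it contains Eq.~\eqref{old} as an exact special case. Its error terms tend to zero on square lattices and on unweighted transitive graphs of bounded degree with $\diam^2\le N/\log N$. There, if the interaction graph shares the symmetry, only the arithmetic mean of the weights matters in the limit, and the rates do not matter at all (Corollary~\ref{cor}). On a ring this is false. The proof does not solve for the meeting times. It rests on two inequalities that they satisfy whatever the rates are, one for a trace and one for a determinant.

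\section{MODEL}

\subsection{Dispersal graph and random walks}

The players occupy a set $V$ of $N\ge3$ nodes. The dispersal graph is connected, undirected and without self-loops. Its weights form a symmetric stochastic matrix $P=(e_{ij})$. We assume throughout that it is transitive: any node can be mapped to any other by a permutation preserving $P$. Let $\kappa\ge2$ be the reciprocal of the smallest positive $e_{ij}$. For an unweighted graph, $\kappa$ is the degree.

Write $L=I-P$, and let $G$ be the inverse of $L$ on the space $\one^\perp$ of zero-sum vectors, with $G\one=0$. The projection on $\one^\perp$ is $\Pi_0=LG=I-\one\one^T/N$. By transitivity, $g=G_{ii}$ does not depend on $i$. The relaxation time $\trel$ is the largest eigenvalue of $G$. With $\delta_i$ the indicator of node $i$, the effective resistance is
\[
R_{ij}=(\delta_i-\delta_j)^TG(\delta_i-\delta_j)=2(g-G_{ij}).
\]
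Since $0\preceq L\preceq2I$ and $(LG)_{ii}=1-1/N$,
\begin{equation}\label{basic}
\tfrac13\le g\le\trel,\qquad 1\le R_{ij}\le4g\quad(i\ne j),\qquad \sum_je_{ij}R_{ij}=2\Big(1-\frac1N\Big).
\end{equation}
A bar denotes the arithmetic mean over $V$, and $\sum_{\{ij\}}$ runs over unordered links. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

By a \emph{planar lattice} we mean $V=\mathbb Z_n^2$, with $n$ large, and $e_{ij}=e(j-i)$. Here $e$ is a fixed symmetric probability distribution with finite support in $\mathbb Z^2\setminus\{0\}$ that is positive on the four unit steps. The von Neumann and Moore neighborhoods are examples.

\subsection{Payoffs on the interaction graph}

The interaction graph is any stochastic matrix $Q=(q_{ij})$ with zero diagonal, so it may be weighted, directed and irregular. Put $x_i=1$ for a cooperator and $x_i=0$ for a defector. In the donation game with $b,c>0$, the payoff vector is $\pi=(bQ-cI)x$, and the fitness of player $i$ is $F_i=1-\delta+\delta\pi_i$. The overlap of the two graphs at node $i$ is
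\[
p_i=\sum_je_{ij}q_{ji}.
\]
For joint transitive graphs, $p_i=p^{(1,1)}$. If the graphs coincide and are unweighted with degree $k$, then $p_i=1/k$.

\subsection{Strategy updating with individual weights}

Player $i$ has a focal weight $w_i\in[0,1)$ and becomes the focal player at rate $\lambda_i>0$. It then copies player $j$ with probability
\begin{equation}\label{rule}
\frac{(1-w_i)e_{ij}F_j}{w_iF_i+(1-w_i)\sum_le_{il}F_l},
\end{equation}
and keeps its strategy with the remaining probability. We set
\[
u_i=\lambda_i(1-w_i),\qquad v_i=1/u_i,\qquad Z=\sum_iv_i .
\]
Let $\rho_C$ be the fixation probability of one cooperator placed uniformly at random. Cooperation is \emph{favored} if $d\rho_C/d\delta>0$ at $\delta=0$. Thus the limit $\delta\to0$ is always taken first, for a fixed population.

\section{Theoretical analysis}

\subsection{Condition for cooperation success}

We begin with the standard weak-selection expansion \cite{allen,mcavoy,meng}. Let $W=\diag(w_i)$ and $M=2I-(I-W)L$. The denominator in Eq.~\eqref{rule} equals $F_i-(1-w_i)(LF)_i$. Therefore $\sum_iv_ix_i/Z$ has the drift
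\[
\frac1Z\sum_{i,j}\frac{e_{ij}(x_j-x_i)F_j}{F_i-(1-w_i)(LF)_i}=\frac\delta Z\,x^TLM\pi+O(\delta^2).
\]
Its expected time integral is $\rho_C-1/N$. The drift vanishes in the absorbing states, and the expected times spent in the other states are smooth in $\delta$. With $\mathbb E_0$ denoting the expectation at $\delta=0$, define
\[
\tau_{ij}=\frac N2\int_0^\infty\mathbb E_0|x_i-x_j|\,dt,\qquad
\Sigma=N\int_0^\infty\mathbb E_0\big[\Pi_0xx^T\Pi_0\big]dt=-\Pi_0\tau\Pi_0 .
\]
The matrix $LM(bQ-cI)$ has zero row and column sums, so
\begin{equation}\label{rho}
\rho_C=\frac1N+\frac{\delta}{NZ}(b\mathcal B-c\,\mathcal C)+O(\delta^2),\qquad
\mathcal B=\tr(MQ\Sigma L),\quad \mathcal C=\tr(M\Sigma L).
\end{equation}
Since $LM=I-P^2+LWL$ and $\Sigma\succeq0$, we have $\mathcal C\ge\sum_{i,j}(P^2)_{ij}\tau_{ij}>0$. Cooperation is favored exactly when $c/b<\mathcal B/\mathcal C$, and we write $(b/c)^*=\mathcal C/\mathcal B$.

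Next, put
\[
A=-L\tau,\qquad D_i=A_{ii}=\sum_je_{ij}\tau_{ij}>0,\qquad D_{\max}=\max_iD_i .
\]
The number $D_i$ measures how long player $i$ disagrees with its neighbors. Integrating the neutral evolution equation of $\mathbb E_0|x_i-x_j|$, whose initial value is $2/N$, gives
\begin{equation}\label{pair}
u_iA_{ij}+u_jA_{ji}=-1\qquad(i\ne j).
\end{equation}
Together with $\tau_{ii}=0$, this identifies $\tau_{ij}$ as the mean meeting time of two independent $P$-walks that leave each node $l$ at rate $u_l$. The columns of $A$ sum to zero, and $A$ acts on $\one^\perp$ as $L\Sigma$. By its definition, $\tau$ is a metric. Applying the triangle inequality to $A_{ij}=\sum_le_{il}(\tau_{lj}-\tau_{ij})$ yields
\begin{equation}\label{metric}
|A_{ij}|\le D_i,\qquad A_{ij}\ge D_i-2\tau_{ij}.
\end{equation}

\subsection{Threshold for the donation game}

\begin{theorem}\label{main}
For every transitive dispersal graph, every interaction graph, and all weights and rates, there is a number $y>0$ such that
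\[
\frac{\mathcal B}{Ny}=\overline{(1-w)p}-\frac2N+\epsilon_b,\qquad
\frac{\mathcal C}{Ny}=1+\bar w-\frac2N+\epsilon_c ,
\]
and hence
\begin{equation}\label{new}
\left(\frac bc\right)^*=\frac{\sum_i(1+w_i)-2+N\epsilon_c}{\sum_i(1-w_i)p_i-2+N\epsilon_b}.
\end{equation}
The errors satisfy the following.

(a) If $\lambda_i(1-w_i)$ is the same for all $i$, then $\epsilon_b=\epsilon_c=0$.

(b) In all cases, $|\epsilon_b|,|\epsilon_c|\le\kappa^{Kg^3}\sqrt{\trel/N}$, where $K$ is an absolute constant.

(c) On a planar lattice, $|\epsilon_b|,|\epsilon_c|\le K\sqrt{\log\log N/\log N}$, where $K$ depends only on the step distribution $e$.
\end{theorem}

The bounds in (b) and (c) involve neither the weights, nor the rates, nor the interaction graph. Part (b) is useful when $g$ is bounded. It gives nothing in the plane, where $g$ grows like $\log N$ and $\trel$ like $N$, so (c) needs its own argument.

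We take $y=N\bar D/(N-1)$. Part (a) then follows from
\begin{equation}\label{diagonal}
(MQ\Pi_0)_{ii}=(1-w_i)p_i-\frac2N,\qquad (M\Pi_0)_{ii}=1+w_i-\frac2N .
\end{equation}
Indeed, if $u_i\equiv u$, Eq.~\eqref{pair} is solved by $\tau=NR/(4u)$. This gives $y=N/(2u)$ and $\Sigma L=y\Pi_0$. For a common weight and joint transitive graphs, we recover Eq.~\eqref{old}.

For unequal $u_i$, we show that $\Sigma L$ is close to $\Pi_0\diag(D)$, and that $D$ is nearly constant. Below, $a\lesssim a'$ means that $a$ is at most a constant times $a'$. The constant is absolute in this section, and it may depend on $e$ in Sec.~\ref{lattice}.

\subsection{A spanning-tree functional}

For $f\in\mathbb R^V$, let $L_f$ be the Laplacian with link weights $e_{ij}(f_i+f_j)/2$. Then
\begin{equation}\label{trace}
\tr(L_f\Sigma)=\sum_if_iD_i .
\end{equation}
On directed links, define $(\nabla h)_{(i,j)}=\sqrt{e_{ij}/2}\,(h_j-h_i)$. A function $f$ on $V$ acts on such link vectors by multiplying the entry $(i,j)$ by $f_i$, so that $L_f=\nabla^Tf\nabla$. For positive $f$, let $\Pi_f=f^{1/2}\nabla L_f^{-1}\nabla^Tf^{1/2}$ be the orthogonal projection on the range of $f^{1/2}\nabla$. Inverses and determinants of Laplacians are taken on $\one^\perp$. The projection $\Pi=\Pi_{\one}$ has diagonal entries $e_{ij}R_{ij}/2$. Define
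\begin{align}
\Lambda(\phi)&=\log\frac{\det L_{\exp(-\phi)}}{\det L}+(N-1)\bar\phi,\nonumber\\
\mathcal H(\chi)&=\tr(\Pi\chi^2)-\tr(\Pi\chi\Pi\chi)=\Big(1-\frac1N\Big)\|\chi\|^2-\|G^{1/2}L_\chi G^{1/2}\|^2,\label{H}
\end{align}
where the last equality uses Eq.~\eqref{basic}. Neither $\Lambda$ nor $\mathcal H$ changes when a constant is added to its argument.

\begin{lemma}\label{tree}
For all $\phi,\chi\in\mathbb R^V$,
\begin{align}
\Lambda(\phi)&\ge\sum_{\{ij\}}e_{ij}R_{ij}\log\cosh\frac{\phi_i-\phi_j}2,\label{cosh}\\
\mathcal H(\chi)&\ge\frac14\sum_{\{ij\}}e_{ij}R_{ij}(\chi_i-\chi_j)^2.\label{Hlow}
\end{align}
Moreover, for any real $\phi_*$, the slices $\chi_\ell=\min\{1,(\phi-\phi_*-\ell)_+\}$, $\ell\in\mathbb Z$, satisfy
\begin{equation}\label{slices}
\Lambda(\phi)\ge\frac16\sum_\ell\mathcal H(\chi_\ell).
\end{equation}
\end{lemma}

\begin{proof}
Draw a spanning tree with probability proportional to the product of its weights $e_{ij}$. By Kirchhoff's theorems \cite{lp}, it contains the link $\{ij\}$ with probability $e_{ij}R_{ij}$, and $\det L_f/\det L$ is the expected product of $(f_i+f_j)/2$ over its links. For $f=\exp(-\phi)$,
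\[
\log\frac{f_i+f_j}2=-\frac{\phi_i+\phi_j}2+\log\cosh\frac{\phi_i-\phi_j}2 .
\]
Jensen's inequality and Eq.~\eqref{basic} give Eq.~\eqref{cosh}.

Differentiation shows that $\Lambda$ and its gradient vanish at $0$, and that its Hessian at $\phi$ is
\begin{equation}\label{hess}
\tr(\Pi_f\chi\chi')-\tr(\Pi_f\chi\Pi_f\chi')=\frac12\sum_{a,a'}(\Pi_f)_{aa'}^2(\chi_a-\chi_{a'})(\chi'_a-\chi'_{a'}),
\end{equation}
where $a,a'$ are directed links. At $\phi=0$ this is the form $\mathcal H$. Expanding Eq.~\eqref{cosh} to second order gives Eq.~\eqref{Hlow}.

If $\chi$ and $\chi'$ are nondecreasing functions of the same vector, Eq.~\eqref{hess} is nonnegative for every $f$. Integrating it at the points $s\chi+t\chi'$, $0\le s,t\le1$, gives $\Lambda(\chi+\chi')\ge\Lambda(\chi)+\Lambda(\chi')$. Up to a constant, $\phi$ is the sum of its finitely many nonconstant slices. Thus $\Lambda(\phi)\ge\sum_\ell\Lambda(\chi_\ell)$.

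Finally, let $0\le\chi\le1$. For $\chi'=\chi$, Eq.~\eqref{hess} equals $\|(I-\Pi_f)\chi\Pi_f\|^2=\tr(L_f^{-1}\mathcal K_f)$, where $\mathcal K_f$ is the quadratic form
\[
h\mapsto\min_{h'}\|f^{1/2}(\chi\nabla h-\nabla h')\|^2 .
\]
For $f=\exp(-t\chi)$ with $0\le t\le1$, we have $1/3\le f\le1$. Hence $L_f^{-1}\succeq G$ and $\mathcal K_f\succeq\mathcal K_{\one}/3$. The second derivative of $t\mapsto\Lambda(t\chi)$ is therefore at least $\mathcal H(\chi)/3$, and $\Lambda(\chi)\ge\mathcal H(\chi)/6$.
\end{proof}

\subsection{Two inequalities that hold for all rates}

By Eq.~\eqref{pair}, $A_{ij}$ and $A_{ji}$ have opposite signs unless both are small. We use this as Bernstein used the opposite signs of second derivatives for elliptic equations in the plane (see Ref.~\cite{gt}, Chap.~12).

\begin{lemma}\label{local}
We have $\mathcal H(D)\le5D_{\max}^2$ and
\begin{equation}\label{BC}
\Big|\mathcal B-\sum_iD_i\Big[(1-w_i)p_i-\frac2N\Big]\Big|,\quad
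\Big|\mathcal C-\sum_iD_i\Big[1+w_i-\frac2N\Big]\Big|\ \le\ 18\sqrt{Ng}\,D_{\max}.
\end{equation}
\end{lemma}

\begin{proof}
Let $o$ be a node with the largest $v_i$, and put $Z'=Z-v_o$. Multiply Eq.~\eqref{pair} by $v_iv_j$ and sum over $i\ne j$. Since the columns of $A$ sum to zero,
\[
2\sum_jv_jD_j=\sum_jv_j(Z-v_j)\ge ZZ',
\]
so $Z'\le2D_{\max}$. Equation~\eqref{pair} also gives $A_{ij}A_{ji}\le v_iv_j/4$. If $A_{oj}A_{jo}>0$, both factors are negative. In that case $|A_{jo}|\le v_j$, while $|A_{oj}|\le D_{\max}$ by Eq.~\eqref{metric}. Altogether,
\[
\Theta:=\sum_{i\ne j}A_{ij}A_{ji}\le\frac{Z'^2}4+2Z'D_{\max}\le5D_{\max}^2 .
\]

Let $S=L^{1/2}\Sigma L^{1/2}$ and $T=G^{1/2}L_DG^{1/2}$. Then $\|S\|^2=\tr A^2=\|D\|^2+\Theta$, and $\tr(ST)=\|D\|^2$ by Eq.~\eqref{trace}. The norm of $T$ is given by Eq.~\eqref{H}. Hence
\begin{equation}\label{bern}
\|S-T\|^2+\mathcal H(D)=\Theta-\|D\|^2/N\le5D_{\max}^2 .
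\end{equation}

Now write $\Sigma L=\Pi_0\diag(D)+G^{1/2}Y$, where
\[
Y=(S-T)L^{1/2}+G^{1/2}\big(L_D-L\diag(D)\big).
\]
Column $i$ of $L_D-L\diag(D)$ is $\frac12\sum_je_{ij}(D_j-D_i)(\delta_i-\delta_j)$. By convexity and Eq.~\eqref{Hlow}, the second term of $Y$ has squared norm at most $2\mathcal H(D)$. The first has squared norm at most $2\|S-T\|^2$. Thus $\|Y\|\le2\sqrt5\,D_{\max}$ by Eq.~\eqref{bern}.

The operator norm of $M$ is at most $4$. The rows of $Q$ are probability vectors, so $\|QG^{1/2}\|^2\le Ng$ by convexity. Therefore $|\tr(MQG^{1/2}Y)|\le18\sqrt{Ng}\,D_{\max}$, and the same holds with $I$ in place of $Q$. Equations~\eqref{rho} and \eqref{diagonal} complete the proof.
\end{proof}

Introduce the two measures of unevenness
\[
\Gamma=D_{\max}/\bar D,\qquad \omega=\frac1N\sum_i|D_i/\bar D-1| .
\]
The square brackets in Eq.~\eqref{BC} are at most $2$ in absolute value, so
\begin{equation}\label{eps}
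|\epsilon_b|,|\epsilon_c|\le2\omega+18\,\Gamma\sqrt{g/N}+2/N .
\end{equation}
It remains to exclude that the disagreement concentrates on a few players. From now on,
\[
\phi=\log D,\qquad m=\max_i\phi_i-\bar\phi .
\]
By the arithmetic-geometric mean inequality, $\Gamma\le\exp m$.

\begin{lemma}\label{det}
$\Lambda(\phi)\le1+m$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{pair}, the matrix $\diag(u)A+\one\one^T/2$ is the sum of the positive diagonal matrix $\diag(u_iD_i+1/2)$ and an antisymmetric matrix. The determinant of such a sum is at least that of its diagonal part. This is a case of the Ostrowski--Taussky inequality \cite{hj}: a real antisymmetric $X$ has imaginary eigenvalues in conjugate pairs, so $\det(I+X)\ge1$. Consequently,
\[
\det\Big(A+\frac{v\one^T}2\Big)\ge\prod_i\Big(D_i+\frac{v_i}2\Big)\ge\Big(\prod_iD_i\Big)\sum_i\frac{v_i}{2D_i}\ge\frac Z{2D_{\max}}\prod_iD_i .
\]
The matrix on the left acts as $L\Sigma$ on $\one^\perp$, and it multiplies the sum of the coordinates of any vector by $Z/2$. On $\one^\perp$, therefore,
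\[
\det(L\Sigma)\ge\prod_iD_i\big/D_{\max}.
\]
For $f=1/D$, Eq.~\eqref{trace} gives $\tr(L_f\Sigma)=N$. The $N-1$ eigenvalues of $L_f\Sigma$ on $\one^\perp$ are nonnegative, so
\[
\log\det(L_f\Sigma)\le(N-1)\log\frac N{N-1}\le1 .
\]
Subtracting the logarithms of the two bounds gives $\log(\det L_f/\det L)\le1-N\bar\phi+\max_i\phi_i$, which is the claim.
\end{proof}

\subsection{Application to transitive graphs}

We will bound $m$ by a multiple of $\Lambda(\phi)$ with a coefficient smaller than one, plus a controlled remainder. Lemma~\ref{det} then bounds $m$.

\begin{lemma}\label{gamma}
On every transitive dispersal graph, $\log\Gamma\lesssim g^3\log\kappa$.
\end{lemma}

\begin{proof}
If $N<8\cdot72^2\kappa g^4$, the trivial bound $\Gamma\le N$ suffices. Assume the opposite.

\emph{Step 1: a strict triangle inequality.} We claim that, with $\eta=1/(288g^2)$,
\begin{equation}\label{strict}
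|R_{jz}-R_{iz}|\le(1-2\eta)R_{ij}\qquad\text{for every link $\{ij\}$ and every $z\notin\{i,j\}$}.
\end{equation}
Let $G'=(L+I/N)^{-1}$, with diagonal entries $g'\le g+1\le4g$. This is the Green function of a killed random walk. The strong Markov property at the first visit to $i$ gives $G'_{jz}\ge G'_{ji}G'_{iz}/g'$. Also $G'\succeq I/3$, so $g'-G'_{il}\ge1/3$ for $l\ne i$. For $\xi=\delta_i-\delta_j$ and $\zeta=\delta_i-\delta_z$, it follows that
\[
\xi^TG'\zeta\ge\frac{(g'-G'_{ij})(g'-G'_{iz})}{g'}\ge\frac1{36g}.
\]
On $\one^\perp$, the matrix $G-G'$ is positive semidefinite and is bounded above both by $G$ and by $G^2/N$. Moreover, $\zeta^TG\zeta\le4g$, and transitivity gives
\[
\xi^TG^2\xi\le\kappa\sum_le_{il}(\delta_i-\delta_l)^TG^2(\delta_i-\delta_l)=2\kappa(LG^2)_{ii}=2\kappa g .
\]
By the Cauchy--Schwarz inequality, $|\xi^T(G-G')\zeta|\le\sqrt{8\kappa g^2/N}\le1/(72g)$. Hence
\[
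R_{ij}+R_{iz}-R_{jz}=2\xi^TG\zeta\ge\frac1{36g}\ge2\eta R_{ij}.
\]
Exchanging $i$ and $j$ proves Eq.~\eqref{strict}.

\emph{Step 2: a flow from two nodes.} Let $D_s=D_{\max}$. Some neighbor $t$ of $s$ has $\tau_{st}\ge D_s$, and then $D_t\ge D_s/\kappa$. Put $h=G(\delta_s+\delta_t)/2$, so that $h^TLh\le g$. For each link, let
\[
r_{ij}=\frac{2(h_i-h_j)}{R_{ij}}=\frac12\sum_{z\in\{s,t\}}\frac{R_{jz}-R_{iz}}{R_{ij}} .
\]
This vanishes on the link $\{st\}$. On any other link, Eq.~\eqref{strict} applies to at least one of the two ratios, and a ratio to which it does not apply equals $\pm1$. Thus $|r_{ij}|\le1-\eta$. Also, $\sum_{\{ij\}}e_{ij}R_{ij}r_{ij}^2\le4h^TLh\le4g$, because $R_{ij}\ge1$.

For $|r|\le1$, the Legendre transform of $\log\cosh$ is $\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r)\le r^2$. Hence $ra\le(1-\eta)\log\cosh a+2r^2$ for all real $a$ and $|r|\le1-\eta$. With Eq.~\eqref{cosh} and Lemma~\ref{det}, we obtain
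\begin{align*}
m-\tfrac12\log\kappa&\le\frac{\phi_s+\phi_t}2-\bar\phi=h^TL\phi=\sum_{\{ij\}}e_{ij}R_{ij}r_{ij}\frac{\phi_i-\phi_j}2\\
&\le(1-\eta)\Lambda(\phi)+8g\le(1-\eta)(1+m)+8g .
\end{align*}
Therefore $\eta m\le1+8g+\frac12\log\kappa$, which gives $m\lesssim g^3\log\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
By Eq.~\eqref{Hlow} and Lemma~\ref{local},
\[
\sum_i(D_i-\bar D)^2\le\trel\,D^TLD\le4\trel\,\mathcal H(D)\le20\,\trel D_{\max}^2 .
\]
Thus $\omega\le\Gamma\sqrt{20\trel/N}$. Since $1/3\le g\le\trel$, Eq.~\eqref{eps} gives $|\epsilon_b|,|\epsilon_c|\lesssim\Gamma\sqrt{\trel/N}$. Now apply Lemma~\ref{gamma}. The remaining constant is absorbed in the exponent because $\kappa\ge2$ and $g\ge1/3$.
\end{proof}

\section{The square lattice}\label{lattice}

We now prove Theorem~\ref{main}(c). On a planar lattice, $\trel\lesssim N$ and $g\lesssim\log N$. The key fact is that $\mathcal H$ exceeds the ordinary Dirichlet form by a logarithm at long wavelengths.

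\begin{lemma}\label{fourier}
On a planar lattice, every $\chi\in\mathbb R^V$ satisfies
\begin{equation}\label{gap}
\overline{(\chi-\bar\chi)^2}\lesssim\mathcal H(\chi)/\log N .
\end{equation}
Suppose also that $0\le\chi\le1$, that $\chi=1$ on a nonempty set $\Omega'$, and that $\chi=0$ outside a set $\Omega$ with $|\Omega|\le N/2$. Then
\begin{equation}\label{cap}
\mathcal H(\chi)\gtrsim\frac{1+\log|\Omega'|}{1+\log(|\Omega|/|\Omega'|)} .
\end{equation}
\end{lemma}

\begin{proof}
Frequencies range over $(2\pi/n)\mathbb Z^2\cap(-\pi,\pi]^2$ and are added modulo $2\pi$. Let $\hat\chi(\xi)=\sum_j\chi_j\exp(-\mathrm i\,\xi\cdot j)$. The eigenvalues of $L$ are $\mu(\theta)=\sum_ze(z)(1-\cos\theta\cdot z)$, which is comparable to $|\theta|^2$. For $\theta\ne0$, define the unit vector
\[
\nu_\theta(z)=\sqrt{\frac{e(z)}{2\mu(\theta)}}\,\big(\exp(\mathrm i\,\theta\cdot z)-1\big),
\]
and set $\nu_0=0$. The link vectors $(j,j+z)\mapsto N^{-1/2}\exp(\mathrm i\,\theta\cdot j)\nu_\theta(z)$, $\theta\ne0$, form an orthonormal basis of the range of $\Pi$. Hence
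\[
\mathcal H(\chi)=\frac1N\sum_\xi\sigma(\xi)|\hat\chi(\xi)|^2,\qquad
\sigma(\xi)=\frac1N\sum_{\theta\ne0}\big(1-|\langle\nu_\theta,\nu_{\theta+\xi}\rangle|^2\big).
\]
We claim that
\begin{equation}\label{symbol}
\sigma(\xi)\gtrsim|\xi|^2\log(2+1/|\xi|)\qquad(\xi\ne0).
\end{equation}
For $|\xi|>1/8$, this follows from Eq.~\eqref{Hlow}. Otherwise, label the axes so that $|\xi_1|\ge|\xi_2|$, and consider the frequencies with
\[
\theta_1\xi_1>0,\qquad\theta_2\xi_2\le0,\qquad|\xi|\le|\theta_1|\le|\theta_2|\le2|\theta_1|\le1 .
\]
For $a=1,2$, put $s_a=|\sin(\theta_a/2)|$ and $s_a'=|\sin((\theta_a+\xi_a)/2)|$. Then $s_1'-s_1\gtrsim|\xi|$, $s_2'\le s_2$ and $s_2\gtrsim|\theta|$. In Lagrange's identity, keep only the term of the two positive unit steps. This gives
\[
1-|\langle\nu_\theta,\nu_{\theta+\xi}\rangle|^2\gtrsim\frac{(s_2s_1'-s_1s_2')^2}{\mu(\theta)\mu(\theta+\xi)}\gtrsim\frac{|\xi|^2}{|\theta|^2}.
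\]
Over these frequencies, $N^{-1}\sum|\theta|^{-2}\gtrsim\log(1/|\xi|)$, which proves Eq.~\eqref{symbol}. The function $r^2\log(2+1/r)$ is increasing, so $\sigma(\xi)\gtrsim(\log N)/N$ for all $\xi\ne0$. This is Eq.~\eqref{gap}.

For Eq.~\eqref{cap}, let $\psi$ be the uniform distribution on $\Omega'$. Then $1=N^{-1}\sum_\xi\hat\psi(\xi)^*\hat\chi(\xi)$, with $|\hat\psi|\le1$ and $|\hat\chi|\le|\Omega|$. The number of nonzero frequencies with $|\xi|\le r$ is $\lesssim r^2N$. For a small absolute $a>0$, the frequencies $|\xi|\le a|\Omega|^{-1/2}$, including zero, therefore contribute at most $3/4$. For the others, Eq.~\eqref{symbol} gives
\[
\sigma(\xi)\gtrsim(1+\log|\Omega'|)\min\{|\xi|^2,1/|\Omega'|\}.
\]
By the Cauchy--Schwarz inequality,
\[
1\lesssim\frac{\mathcal H(\chi)}{1+\log|\Omega'|}\Bigg[\frac1N\sum_{a|\Omega|^{-1/2}<|\xi|\le|\Omega'|^{-1/2}}\frac1{|\xi|^2}+\frac{|\Omega'|}N\sum_\xi|\hat\psi(\xi)|^2\Bigg].
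\]
The first term in the bracket is $\lesssim1+\log(|\Omega|/|\Omega'|)$. The second equals $1$ by Parseval's identity.
\end{proof}

\begin{lemma}\label{harnack}
On a planar lattice, $|\phi_i-\phi_j|\lesssim1$ on every link.
\end{lemma}

\begin{proof}
Fix $i$. For $z\ne i$, one of $A_{iz}$ and $A_{zi}$ is negative by Eq.~\eqref{pair}. So $\min\{D_i,D_z\}\le2\tau_{iz}$ by Eq.~\eqref{metric}. Put $a_z=\min\{\tau_{iz},D_i/2\}$. If $z\ne i$ and $z'$ is a neighbor of $z$, then
\[
a_{z'}\le(1+2\kappa)a_z .
\]
This is trivial if $a_z=D_i/2$. Otherwise $D_z\le2\tau_{iz}$, and $\tau_{iz'}\le\tau_{iz}+\kappa D_z$.

Some neighbor $z^*$ of $i$ has $\tau_{iz^*}\ge D_i$. Every neighbor $j$ of $i$ is joined to $z^*$ by a path of bounded length that avoids $i$. Hence $D_i/2=a_{z^*}\lesssim a_j\le\tau_{ij}\le\kappa D_j$. Exchanging $i$ and $j$ finishes the proof.
\end{proof}

We combine these lemmas by summing capacities over level sets, in the manner of Maz'ya \cite{mazya}.

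\begin{lemma}\label{flat}
On a planar lattice, $m\lesssim\log\log N$ and $\omega\lesssim\sqrt{\log\log N/\log N}$.
\end{lemma}

\begin{proof}
Let $\phi_*$ be a median of $\phi$, and let $\chi_\ell$ be the corresponding slices. For $\ell\ge0$, put $\Omega_\ell=\{i:\phi_i>\phi_*+\ell\}$, so that $|\Omega_0|\le N/2$. Let $J$ be the number of $\ell\ge1$ for which $\Omega_\ell$ is nonempty.

By Lemma~\ref{harnack}, Eq.~\eqref{cosh} and Lemma~\ref{det}, $\phi^TL\phi\lesssim\Lambda(\phi)\le1+m$. A median differs from the mean by at most the standard deviation, so
\[
|\phi_*-\bar\phi|^2\le\frac{\trel}N\,\phi^TL\phi\lesssim1+m .
\]
Since $m\le J+1+|\phi_*-\bar\phi|$, we get $1+m\lesssim1+J$.

Put $\beta_\ell=1+\log|\Omega_\ell|$ for nonempty $\Omega_\ell$. Equations~\eqref{slices} and \eqref{cap} and Lemma~\ref{det} give a constant $K_1\ge1$ with
\begin{equation}\label{levels}
\sum_{\ell=0}^{J-1}\frac{\beta_{\ell+1}}{1+\beta_\ell-\beta_{\ell+1}}\le K_1(1+J).
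\end{equation}
A term of this sum is at least $2K_1$ if
\[
\beta_{\ell+1}\ge4K_1\qquad\text{and}\qquad\beta_\ell\le\Big(1+\frac1{4K_1}\Big)\beta_{\ell+1}.
\]
The first condition fails only for a bounded number of $\ell$. Indeed, Lemma~\ref{harnack}, applied along a path from $\Omega_J$ to the complement of $\Omega_0$, gives $|\Omega_\ell|\gtrsim J-\ell$. The second fails for $O(\log\log N)$ values of $\ell$, because $\beta_\ell$ is nonincreasing and lies between $1$ and $1+\log N$. Hence
\[
2K_1\big(J-O(\log\log N)\big)\le K_1(1+J).
\]
It follows that $J$, $m$ and $\Lambda(\phi)$ are all $O(\log\log N)$.

If $\Omega_1$ is nonempty, let $a=\log(N/|\Omega_1|)$. The term $\ell=0$ of Eq.~\eqref{levels} gives $1+\log N-a\lesssim(1+a)\log\log N$, so $1+a\gtrsim\log N/\log\log N$. The fraction $|\Omega_1|/N$ therefore decays faster than every power of $1/\log N$. On $\Omega_1$, we have $\exp(\phi-\phi_*)\le\exp(J+1)$, which is at most a power of $\log N$. Thus $\Omega_1$ contributes $O(1/\log N)$ to the mean of $|\exp(\phi-\phi_*)-1|$.

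Outside $\Omega_1$,
\[
|\exp(\phi-\phi_*)-1|\le2\chi_0+(1-\chi_{-1}).
\]
Both $\chi_0$ and $1-\chi_{-1}$ are nonnegative and have median zero, so their means are at most their standard deviations. By Eqs.~\eqref{gap} and \eqref{slices}, these are $O(\sqrt{\log\log N/\log N})$. The mean of $|D_i/\exp(\phi_*)-1|$ therefore obeys the same bound. Finally, $\bar D\ge\exp(\phi_*)/2$, so $\omega$ is at most four times that mean.
\end{proof}

Lemma~\ref{flat} shows that $\Gamma$ is at most a power of $\log N$. Inserting both of its bounds into Eq.~\eqref{eps} proves Theorem~\ref{main}(c). \qed

\section{Consequences for different graphs and games}

First, we identify large populations in which the errors vanish. Two known estimates hold for any connected, unweighted, vertex-transitive graph of degree $k$. With unit conductances, all effective resistances are $O(1/k+\diam^2\log N/N)$ (Ref.~\cite{tt}, Theorem~2.3). The relaxation time of the simple random walk is at most $2k\diam^2$ (Ref.~\cite{levin}, Chap.~13). Our conductances are at least $1/\kappa$, and $g=\sum_jR_{ij}/(2N)$. Hence, if
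\begin{equation}\label{small}
\kappa\ \text{is bounded}\qquad\text{and}\qquad\diam^2\le N/\log N ,
\end{equation}
then $g$ is bounded and $\trel=O(\diam^2)$. Condition~\eqref{small} covers large periodic lattices of any fixed dimension $d\ge3$ and transitive expanders of bounded degree.

\begin{corollary}\label{cor}
Suppose that $p_i=p$ for all $i$. On planar lattices, and on transitive dispersal graphs satisfying Eq.~\eqref{small}, the following hold as $N\to\infty$, uniformly in all weights and rates:
\begin{equation}\label{cor1}
\frac{\mathcal B}{\mathcal C}=p\,\frac{1-\bar w}{1+\bar w}+O(\varepsilon_N),\qquad
\frac{\mathcal B}{\mathcal C}\le p+O(\varepsilon_N').
\end{equation}
On planar lattices, $\varepsilon_N=\sqrt{\log\log N/\log N}$ and $\varepsilon'_N=N^{-1/2}\log^KN$ for a constant $K$. Under Eq.~\eqref{small}, $\varepsilon_N=\diam/\sqrt N$ and $\varepsilon_N'=N^{-1/2}$.
\end{corollary}

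\begin{proof}
The first statement follows from Theorem~\ref{main}. For the second, let $\tilde w=\sum_iD_iw_i/\sum_iD_i\ge0$. Lemma~\ref{local} gives
\[
\frac{\mathcal B}{\mathcal C}=\frac{(1-\tilde w)p+O(\Gamma\sqrt{g/N})}{1+\tilde w+O(\Gamma\sqrt{g/N})},
\]
and Lemmas~\ref{gamma} and \ref{flat} bound $\Gamma$.
\end{proof}

For the square lattice with the von Neumann neighborhood on both graphs, this says that
\[
\left(\frac bc\right)^*=4\,\frac{1+\bar w}{1-\bar w}+o(1)
\]
whenever $\bar w$ stays away from one. It also says that no weights and rates make cooperation favored unless $b/c>4-O(N^{-1/2}\log^KN)$.

Second, we show that transitivity alone is not enough. Take a ring with nodes $1,\dots,N$, $N$ even, with $e_{i,i\pm1}=1/2$ and $\lambda_i=1$. Give the adjacent players $1$ and $N$ the weight $1-\alpha$, and everyone else the weight $0$. We let $\alpha\to0$ and then $N\to\infty$, so that $\bar w\to0$.

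We have $\tau_{1N}\ge1/(2\alpha)$. From any other pair of nodes, the two walks either meet or come to occupy $\{1,N\}$ within an expected time that stays bounded as $\alpha\to0$. With probability $1-O(\alpha)$, no jump from node $1$ or $N$ occurs before then. Without such jumps, their distance along the path $1,\dots,N$ is a martingale. Hence $\tau_{ij}/\tau_{1N}\to|i-j|/(N-1)$.

Now $|i-j|$ is the sum of $|x_i-x_j|$ over the configurations in which exactly the players $1,\dots,r$ cooperate, $1\le r<N$. In the limit, $b\mathcal B-c\,\mathcal C$ is therefore proportional to the average of $x^TLM\pi$ over these configurations. For all but a bounded number of $r$,
\[
x^TLM\pi=(\pi_1-\pi_N)+\tfrac14(\pi_{r-1}+\pi_r-\pi_{r+1}-\pi_{r+2}).
\]
If $Q=P$, this equals $-c+(b-2c)/4$, so the threshold tends to $6$. If instead the interaction graph is the matching $\{1,2\},\{3,4\},\dots$, the first term is $b-c$, and the second alternates between $(b-c)/2$ and $-c/2$. The average is $(5b-6c)/4$, so the threshold tends to $6/5$. In both cases the graphs are joint transitive with $p=1/2$, and the threshold without the two stubborn players tends to $2$. The first example violates the equality in Eq.~\eqref{cor1}, and the second violates the inequality as well.

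Third, consider any two-player game with payoffs $a_{CC},a_{CD},a_{DC},a_{DD}$, averaged with the weights $q_{ij}$. As in the structure coefficient theorem \cite{tarnita}, the donation game decides whether $\rho_C>\rho_D$, where $\rho_D$ is the fixation probability of a single defector. To see this, note that the first-order term of $\rho_C$ is linear in the payoffs, and that $\rho_D$ is $\rho_C$ for the game with the two labels exchanged. Up to an additive constant, the difference of the two games has the donation form, with $b+c=2(a_{DC}-a_{CD})$ and $b-c=2(a_{CC}-a_{DD})$. Thus $\rho_C>\rho_D$ to first order in $\delta$ exactly when
\[
(\mathcal C+\mathcal B)(a_{CC}-a_{DD})>(\mathcal C-\mathcal B)(a_{DC}-a_{CD}),
\]
and Theorem~\ref{main} estimates both coefficients.

\section{Conclusion}

We have extended the weak-selection threshold of the generalized death-birth process to players with arbitrary focal weights and update rates. On planar lattices and on transitive graphs satisfying Eq.~\eqref{small}, the threshold is asymptotically determined by the averages of $1+w_i$ and $(1-w_i)p_i$, provided the latter stays away from zero. For joint transitive graphs in these classes, the hindering effect found for a common weight in Ref.~\cite{ws} therefore holds for every assignment whose mean weight stays away from zero. Any gain from optimizing weights or rates disappears as these populations grow. This gives a rigorous and uniform form, on such graphs, to the insensitivity reported in Refs.~\cite{meng,xwang}. The ring shows that it is not a property of all regular graphs.

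The result has three limits. For unequal $u_i$, our error bounds are larger than $1/N$, so they do not locate the tipping point, which for a common weight lies at $1-w=2/(Np^{(1,1)})$. We have not treated all transitive graphs whose diameter exceeds $\sqrt{N/\log N}$, nor dispersal graphs without transitivity. Finally, all statements concern the first order in $\delta$, and the range of $\delta$ in which that order dominates may depend on the population and on the weights and rates.

\end{document}
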